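\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, enumerate, amsmath, amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CV}{\mathcal{V}}

\begin{document}

\title{A Universal Second Order Gap between\\ Hill's Prediction Model and Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hill's $A_n$ model gives the rank of the next observation a uniform distribution, and has been proposed as a source of prior free posteriors. We ask whether it is Bayes with a vague prior, in the sense that for every $\varepsilon>0$ some prior reproduces its predictions to within $\varepsilon/n$ for large $n$. For the mean of the next normalized rank this can be done. For the first two moments together it cannot: there is an absolute constant $c>0$ such that, under every prior on continuous distributions, the expected discrepancy is at least $(c-o(1))/n$. The same holds for the two tail probabilities of a conformal prediction interval, with $c$ depending only on the two levels. We also show that for any prior on the distributions of the real line, the asymptotic mean square distance from Hill's model, counted in observations, is at least a constant times the expected Shannon entropy, less a constant. The linear dependence on entropy is best possible.
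\end{abstract}

\section{Introduction}

A method of inference can be free of a prior in two ways. It may be what remains of a Bayesian analysis when the prior is made more and more vague, as happens with the usual inference for a normal mean. Or it may stay at a definite distance from every Bayesian analysis. The distinction matters for the predictive approach of \cite{Fong2023}, in which a posterior is obtained by simulating the unobserved data one step at a time and no prior is written down.

\cite{Bissiri26} propose to drive this simulation with the $A_n$ model of \cite{Hill68}, which gives equal probability to the $n+1$ gaps left by the data. This is also the simplest conformal predictor; see \cite{Vovk05}. They show that a posterior exists, and they regard the construction as different in kind from Bayes. Our aim is to determine whether it is.

It is known that no proper prior on continuous distributions gives $A_n$ exactly. This goes back to \cite{Hill68} and has been discussed recently by \cite{Datta25} and \cite{Dreassi26}. But no proper prior gives the flat prior analysis of a normal mean exactly either. Moreover, the known approximation results suggest that Hill's model is just another flat prior analysis. It has finitely additive versions \citep{Lane78}, the corresponding invariant estimation problem is solved in the minimax sense by invariant rules \citep{Yu91}, and at any fixed sample size it can be approximated arbitrarily well using the distributions of \cite{Gravin23}.

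In a regular model a prior moves a prediction by an amount of order $1/n$, and a vague prior is one for which the coefficient is small. We prove that for Hill's model the coefficient cannot be made small. Two predictive statements are enough to see this: either the first two moments of the next rank, or the two tail probabilities of one prediction interval. The lower bound is the same for all priors on continuous distributions (Theorem \ref{th: gap}). By contrast, the first moment alone can be matched (Proposition \ref{prop: logistic}).

Repeating the argument at all scales shows what governs the size of the gap. Asymptotically, every prior differs from Hill's model by at least $cH-C$ observations, where $H$ is its expected entropy and $c,C$ are absolute constants (Theorem \ref{th: entropy}). Some priors differ by no more than $2H$ (Proposition \ref{prop: tree}). A familiar instance of this connection is that the Dirichlet process of \cite{Ferguson1973} yields the Bayesian bootstrap of \cite{Rubin1981} only in a limit where the prior collapses onto point masses \citep{Sethuraman82}. Both theorems are obtained from frequentist statements, in which a single procedure improves on Hill's model. The closest earlier results of that kind are the inadmissibility theorems of \cite{Read72} and \cite{Brown88}. For upper bounds on the distance between predictive and empirical distributions, see \cite{Berti09}.

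That approximation by vague priors is tied to amenability of a group is classical; see \cite{Bondar81}. The group here consists of increasing maps of the probability scale. We borrow an idea from the proof by \cite{OpenAI26} that Thompson's group $F$ is not amenable, which we cite from memory and from which no result is assumed. The idea is to label intervals recursively through a Lipschitz map of a Hilbert ball with no approximate fixed points, and then to expand a variance into inner products. What we add is a labelling which is stable under smooth nonlinear maps, its connection with prediction, and the passage to entropy.

Section 2 sets up the comparison with Bayes. Section 3 establishes the gap for two predictive statements and section 4 the entropy bound. Section 5 gives illustrations, including the examples which show that the results are sharp.

\section{The framework}

Let $F$ be a distribution function on $\BR$ and write $X_i=F^{-1}(U_i)$, with $(U_i)$ independent and uniform on $(0,1)$. The data are $X_{1:n}$. Put $N=n+1$ and let $R$ be the rank of $U_N$ among $U_{1:N}$. So $R$ is the rank of the next observation, with any ties broken at random. It is uniform on $\{1,\ldots,N\}$ under every $F$, and Hill's model retains this distribution after $X_{1:n}$ has been seen. How mass is spread inside the gaps plays no part in what follows.

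A prior $\Pi$ is a countably additive probability distribution for $F$. If $T$ is a function of $R$ with mean zero, Hill's model predicts $0$ for it, while the Bayesian predicts $\E(T\mid X_{1:n})$. We measure the discrepancy by $\E\,|\E(T\mid X_{1:n})|$, both expectations being taken under $\Pi$. The prior is therefore judged only on the data which it expects to see.

To see the relevant scale, take observations from $N(\theta,1)$ and the prior $N(0,\sigma^2)$. The flat prior predicts $\bar X_n$ for the next observation, and
\[
n\,\E\,\big|\E(X_{n+1}\mid X_{1:n})-\bar X_n\big|=\frac{n\,\E|\bar X_n|}{1+n\sigma^2}\leq \frac1\sigma
\]
for every $n$. The question is whether Hill's model admits a bound of this form with an arbitrarily small right side.

For a bounded range of $n$ it does. Lemma 2.4 of \cite{Gravin23} provides, for any $M$ and $\varepsilon>0$, a random set of $M$ integers such that any two equally large collections of its order statistics have laws within $\varepsilon$ in total variation. Let $F$ be uniform on the unit intervals starting at these integers. If $M$ is large, $N$ observations fall in distinct intervals with high probability, and then the first $n$ are nearly independent of $R$. Any obstruction must therefore appear as $n\to\infty$ with the prior held fixed.

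\section{Hill's prediction model and vague priors}

We consider two choices of a couple $(T_1,T_2)$. For the first, let $k_n/n\to\alpha$ and $l_n/n\to\beta$, where $0<\alpha<\beta<1$, and put
\begin{equation}\label{eq: tails}
T_1=\ind(R\leq k_n)-k_n/N,\qquad T_2=\ind(R\leq l_n)-l_n/N.
\end{equation}
These describe the two tails of the prediction interval $(X_{(k_n)},X_{(l_n)})$. For the second, let $Y=(R-1/2)/N-1/2$ and put
\begin{equation}\label{eq: moments}
T_1=Y,\qquad T_2=Y^2-(1-N^{-2})/12.
\end{equation}
All four variables have mean zero.

\begin{theorem}\label{th: gap}
Let $(T_1,T_2)$ be given by \eqref{eq: tails} or \eqref{eq: moments}. There are constants $c,C>0$, depending only on $\alpha,\beta$ in the first case and absolute in the second, and functions $s_{n,1},s_{n,2}$ of $X_{1:n}$ with values in $[-1,1]$, such that
\[
g_n(F)=n\,\E_F(s_{n,1}T_1+s_{n,2}T_2)
\]
has the following properties.
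\begin{enumerate}[(i)]
\item $g_n(F)\geq -C$ for all $n$ and all $F$.
\item $\liminf_n\inf_{F\in\mathcal F}g_n(F)\geq c$ for every set $\mathcal F$ of continuous distribution functions which is compact in the uniform norm.
\end{enumerate}
Consequently, every prior on continuous distributions satisfies
\begin{equation}\label{eq: gap}
\liminf_{n\to\infty}\; n\,\E\Big\{|\E(T_1\mid X_{1:n})|+|\E(T_2\mid X_{1:n})|\Big\}\geq c.
\end{equation}
\end{theorem}

The $s_{n,i}$ can be read as stakes on two bets which Hill's model regards as fair. The proof uses four lemmas. The first expresses the gain from a bet as a derivative, and the other three produce bounded stakes for which that derivative is bounded away from zero.

By a {\sl field} we mean a Lipschitz function $v$ on $\BR$ which vanishes outside $(0,1)$. Its flow $\Phi^v_t$ solves $\dot u=v(u)$ and acts on $\BR^K$ coordinate by coordinate. Define
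\[
\tau_v(r)=N\left\{v\Big(\frac{r-1}{N}\Big)-v\Big(\frac rN\Big)\right\},
\qquad
\nabla_v\psi(a)=\sum_{j=1}^K v(a_j)\,\partial_j\psi(a).
\]
The variables in \eqref{eq: tails} are $\tau_v(R)$ for $v=v_{k_n/N}$ and $v=v_{l_n/N}$, where $v_\gamma(u)=\gamma u-\min(u,\gamma)$ on $[0,1]$. Those in \eqref{eq: moments} are $\tau_v(R)$ for $v=u(1-u)/2$ and $v=u(1-u)(2u-1)/6$.

Fix an enumeration $t_1,t_2,\ldots$ of the rationals and let $F_n$ be the empirical distribution function. For given $K$, write
\[
a(F)=(F(t_1),\ldots,F(t_K)),\qquad \widehat a=a(F_n).
\]

\begin{lemma}\label{lem: delete}
For every smooth $\psi$ on $\BR^K$ there is a constant $C_\psi$ such that, for all $n$, all $F$ and all fields $v$,
\[
\big|\,n\,\E_F\{\psi(\widehat a)\,\tau_v(R)\}-\nabla_v\psi(a(F))\,\big|\leq C_\psi\,{\rm Lip}(v)\,n^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem: delete}]
Let $N_j$ be the number of $i\leq N$ with $U_i\leq F(t_j)$, and put $b=(N_1,\ldots,N_K)/n$. The rank $R$ is independent of $b$, and $n\widehat a_j=N_j-\ind(R\leq N_j)$. Hence
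\[
\psi(\widehat a)=\psi(b)-\frac1n\sum_j\partial_j\psi(b)\,\ind(R\leq N_j)+O(n^{-2}).
\]
By telescoping, $\E\,\tau_v(R)=0$ and $\E\{\tau_v(R)\ind(R\leq N_j)\mid b\}=-v(N_j/N)$. Also $|\tau_v|\leq{\rm Lip}(v)$. So
\[
n\,\E_F\{\psi(\widehat a)\tau_v(R)\}=\E_F\sum_j v(N_j/N)\,\partial_j\psi(b)+O({\rm Lip}(v)/n).
\]
The result follows from $\E|N_j/N-F(t_j)|\leq N^{-1/2}$ and $|b_j-N_j/N|\leq 1/n$.
\end{proof}

From here on $I$ and $J$ denote compact intervals of positive length. A {\sl pair} $P=(I,J)$ consists of two disjoint such intervals, with $I$ on the left. Pairs are close when their endpoints are. A finite set $A\subset\BR$ is {\sl $\delta$-fine} if no component of $[0,1]\setminus A$ is longer than $\delta$. We identify $a\in\BR^K$ with the set of its coordinates whenever a set is called for. If $h$ is $C^2$ on $I$ with $h'>0$ there, put
\[
\nu(h,I)=|I|\,\sup\nolimits_I|h''/h'|,\qquad \nu(h,P)=\nu(h,I)+\nu(h,J).
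\]

\begin{lemma}\label{lem: label}
There is a function $B(A,P)\in[-1,1]$ of a finite set $A$ and a pair $P=(I,J)$ with the following properties.
\begin{enumerate}[(i)]
\item $B(A,P)=0$ if $A\cap I$ is empty. For every $K$, $B(a,P)$ is continuous in $a\in\BR^K$. It is continuous in $P$, uniformly over all finite $A$.
\item There is a constant $C_0$ such that $|B(hA,hP)-B(A,P)|\leq C_0\,\nu(h,P)$ for every increasing homeomorphism $h$ of $\BR$ for which $\nu(h,P)$ is defined.
\item There are $\delta_0>0$, pairs $P_1,\ldots,P_m$ in $[0,1]$ and real numbers $\mu_1,\ldots,\mu_m$ with sum zero, such that $\sum_i\mu_iB(A,P_i)\geq 2$ for every $\delta_0$-fine $A$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem: label}]
\cite{Benyamini83} proved that the closed unit ball of an infinite dimensional normed space has a Lipschitz map $f$ into itself with $\inf_x\|f(x)-x\|>0$. Take such a map for $\ell^2$. Let $\Lambda\geq1$ be a Lipschitz constant for it, let $\eta$ be the infimum, and put $\rho=\eta^2/(200\Lambda^2)$. Since $\eta\leq2$, we have $\Lambda\rho\leq 1/2$.

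Let $\omega=[s,s+t]$, where $s$ and $t$ are independent and uniform on $[0,1-\rho]$ and $[\rho/2,\rho]$. Write $I\omega$ for the image of $\omega$ under the increasing affine map of $[0,1]$ onto $I$. Let $\gamma(A,I)$ be the length of the longest component of $I\setminus A$, divided by $|I|$. Let $\vartheta$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/3,1]$, and be linear in between. We attach to $I$ the label
\begin{equation}\label{eq: label}
z(A,I)=\vartheta(\gamma(A,I))\,f(\bar z(A,I)),\qquad \bar z(A,I)=\E\, z(A,I\omega),
\end{equation}
which is $0$ whenever the first factor is $0$. An interval containing at most one point of $A$ has $\gamma\geq1/2$, and $|I\omega|\leq\rho|I|$. So the recursion stops after finitely many generations. Let $z_k$ be the result of $k$ iterations of \eqref{eq: label} starting from $z_0=0$. Then $z(A,I)=z_k(A,I)$ as soon as $\gamma\geq1/3$ on all $k$-th generation descendants of $I$. We define
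\[
B(A,P)=\langle z(A,I),z(A,J)\rangle .
\]

For (i), the first claim is clear. Each $z_k$ is jointly continuous in $(a,I)$, by induction and dominated convergence. Given $(a,I)$, choose $k$ so that $\rho^k|I|$ is less than half of every distance between distinct points of $a$. If $(a',I')$ is near $(a,I)$, then the points of $a'$ in any $k$-th generation descendant of $I'$ are all close to a single point. Such a descendant has length at least $(\rho/2)^k|I'|$, so $\gamma\geq1/3$ on it. Thus $z=z_k$ in a neighbourhood of $(a,I)$, and $z$ is continuous. Next, the endpoints of $I\omega$ are uniform on a parallelogram, so their law is continuous in $I$ for total variation. Since $\|z\|\leq1$, it follows that $\bar z(A,I)$ is continuous in $I$ uniformly over $A$. The same is true of $\gamma(A,I)$, and hence of $z(A,I)$.

For (ii), it suffices to show by induction on $k$ that
\begin{equation}\label{eq: stable}
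\|z_k(hA,hI)-z_k(A,I)\|\leq C_0\,\nu,\qquad \nu=\nu(h,I).
\end{equation}
We will have $C_0\geq2$, so assume $\nu\leq1$. Rescaling $I$ and $hI$ to $[0,1]$ turns $h$ into a diffeomorphism $\widetilde h$ of $[0,1]$ with $|\log \widetilde h'|\leq\nu$. Therefore $|\widetilde h'-1|\leq2\nu$ and $|\widetilde h(u)-u|\leq 2\nu$. It follows that $|\gamma(hA,hI)-\gamma(A,I)|\leq2\nu$. Acting on the two endpoints of $\omega$, the map $\widetilde h$ moves points by $O(\nu)$ and has Jacobian $1+O(\nu)$. So the densities of $\omega$ and $\widetilde h(\omega)$ differ by at most $C_1\nu$ in $L^1$, with $C_1$ depending only on $\rho$. Now $h(I\omega)=(hI)\widetilde h(\omega)$ and $\nu(h,I\omega)\leq\rho\nu$. The induction hypothesis gives
\[
\|\E\, z_k(hA,(hI)\omega)-\E\, z_k(A,I\omega)\|\leq C_1\nu+C_0\rho\nu .
\]
As $\vartheta$ has Lipschitz constant $12$, the left side of \eqref{eq: stable} for $k+1$ is at most $(24+\Lambda C_1+C_0/2)\nu$. The choice $C_0=2(24+\Lambda C_1)$ closes the induction.

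For (iii), let $A$ be $\delta_0$-fine with $\delta_0=\rho/8$, and drop $A$ from the notation. Then $\gamma(\omega)\leq1/4$, so $z(\omega)=f(\bar z(\omega))$. The vector $x=\E\,z(\omega)$ lies in the ball, and
\[
\eta\leq\|f(x)-x\|=\|\E\{f(x)-f(\bar z(\omega))\}\|\leq \Lambda\,\{\E\|\bar z(\omega)-x\|^2\}^{1/2}.
\]
Expanding the square, with $\omega,\omega_1,\omega_2$ independent copies, we find
\begin{equation}\label{eq: expand}
\frac{\eta^2}{\Lambda^2}\leq
\E\big\{\langle z(\omega\omega_1),z(\omega\omega_2)\rangle-2\langle z(\omega\omega_1),z(\omega_2)\rangle+\langle z(\omega_1),z(\omega_2)\rangle\big\}.
\end{equation}
Outside an event of probability at most $24\rho$, the left endpoints of $\omega,\omega_1,\omega_2$ are at mutual distance at least $2\rho$. The integrand is at most $4$, so discarding that event leaves at least $\eta^2/(2\Lambda^2)$. On what remains, each inner product in \eqref{eq: expand} is $B(A,P)$ for a pair $P$ in a fixed compact set of pairs, and the coefficients $1,-2,1$ sum to zero. We thus have a finite signed measure $\mu$ on this compact set, of total mass zero and not depending on $A$, with $\int B(A,P)\,\mu(\d P)\geq\eta^2/(2\Lambda^2)$. By the last claim in (i), $\mu$ can be moved onto a finite net while keeping half of this bound for all $\delta_0$-fine $A$. Multiplying by a constant gives (iii).
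\end{proof}

To use the last property we have to carry one pair to another by flows.

\begin{definition}
Let $\CV$ be a linear space of fields and $G$ the group generated by their flows. We call $\CV$ \emph{rich} if there is a compact interval $W\subset(0,1)$ of positive length with the following property. For any pairs $P,P'$ in $W$ and any $\varepsilon>0$, some $h\in G$ has $\nu(h,P)\leq\varepsilon$ and $hP$ within $\varepsilon$ of $P'$.
\end{definition}

\begin{lemma}\label{lem: rich}
The following spaces are rich: (a) the smooth fields with compact support in $(0,1)$; (b) the span of $u(1-u)$ and $u(1-u)(2u-1)$; (c) the span of $v_\alpha$ and $v_\beta$, for $0<\alpha<\beta<1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem: rich}]
The pair $(I,J)$ can be taken to $(I',J')$ in three moves: take $I$ to an interval $I''$ to the left of both $I$ and $I'$, then $J$ to $J'$, and then $I''$ to $I'$. We want each move to be affine on the interval being moved and the identity on the other one. An increasing affine map between two intervals is the time one map of an equation $\dot u=\kappa u+\kappa'$, and along the way the moving interval stays in the convex hull of the two.

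For (a), multiply $\kappa u+\kappa'$ by a smooth cutoff which equals one on that hull and vanishes on the other interval and near $0$ and $1$. Any $W$ will do.

For (b), let $\mathcal W$ be the set of smooth functions on $[0,1]$, vanishing at the ends, whose flows belong to the closure of $G$ in the $C^\infty$ diffeomorphisms of $[0,1]$. It is closed in $C^\infty[0,1]$, by continuous dependence of flows on fields. It is a linear space, by the Lie product formula $\Phi^{v+w}_t=\lim_k(\Phi^v_{t/k}\Phi^w_{t/k})^k$. It is also invariant under changes of variable by elements of $G$. The flow of $u(1-u)$ consists of the maps $m_s(u)=(1+s)u/(1+su)$, $s>-1$, and pulling back $u^2(1-u)\in\CV$ by $m_s$ gives $u(1-u)m_s(u)$. Since $m_s(u)-u=su(1-u)/(1+su)$, we obtain
\[
u^2(1-u)^2/(1+su)\in\mathcal W\qquad\mbox{for all }s>-1 .
\]
Differentiating repeatedly at $s=0$ shows that $\mathcal W$ contains $u^2(1-u)^2$ times any polynomial. Polynomials are dense in $C^\infty[0,1]$, so $\mathcal W$ contains the space in (a). The maps constructed there are therefore $C^\infty$ limits of elements of $G$, as required.

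For (c), $\CV$ consists of the fields which are affine on each of $[0,\alpha]$, $[\alpha,\beta]$ and $[\beta,1]$. Take $W$ and $I''$ inside $(\alpha,\beta)$. Every affine function on $[\alpha,\beta]$ extends to a member of $\CV$, so each of the three affine moves is the restriction of some $h\in G$. We must modify $h$ so that it fixes the other interval. By symmetry it is enough to prove this: if $h\in G$, $J\subset(0,1)$ and $0<y<y'<\min(J\cup hJ)$, then some element of $G$ equals $h$ on $J$ and the identity on $[0,y]$.

Every element of $G$ is linear near $0$. The group is transitive on $(0,1)$, because $v_\alpha$ has no zero there. Also $\CV$ contains a field which is positive on $(0,\beta)$ and zero elsewhere. Conjugating its flow gives a subgroup $G'$ which fixes $[y',1]$ pointwise, is transitive on $(0,y')$, and attains every positive slope at $0$. Choose $h_1\in G'$ so that $hh_1$ has slope one at $0$. Then $hh_1$ is the identity on $[0,y_0]$ for some $y_0\in(0,y')$. Choose $h_2\in G'$ with $h_2(y_0)=y$. The element $h_2hh_1h_2^{-1}$ has the two properties needed.
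\end{proof}

Let $\chi(a)=1$ if some coordinate of $a$ lies in $(0,1)$, and $\chi(a)=0$ otherwise. The point of the next lemma is that the fields and the constants do not depend on $K$.

\begin{lemma}\label{lem: div}
If $\CV$ is rich, there are $v_1,\ldots,v_r\in\CV$, $\delta\in(0,1)$ and $C_2>0$ with the following property. For every $K$, every compact $Q\subset\BR^K$ and every $\varepsilon>0$, there are smooth functions $\psi_1,\ldots,\psi_r$ on $\BR^K$ such that, for $a\in Q$, we have $|\psi_i(a)|\leq C_2\chi(a)+\varepsilon$ and
\[
\sum_{i=1}^r\nabla_{v_i}\psi_i(a)\geq
\begin{cases}
1-\varepsilon &\text{if $a$ is $\delta$-fine},\\
-C_2\chi(a)-\varepsilon &\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem: div}]
By Lemma \ref{lem: label}(ii), $B$ is invariant under increasing affine maps. So the pairs in Lemma \ref{lem: label}(iii) can be placed in $W$, if $\delta_0$ is replaced by $\delta=\delta_0|W|$. Put $\phi(A)=B(A,P_1)$. By richness and parts (i) and (ii) of that lemma, there are $h_i\in G$ for which $\sup_A|\phi(h_iA)-B(A,P_i)|$ is as small as we please. Since $\sum_i\mu_i=0$, we can arrange that
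\[
\sum_i\mu_i\{\phi(h_iA)-\phi(A)\}\geq1\qquad\mbox{for every $\delta$-fine $A$}.
\]
Each $h_i$ is a product $\Phi^{w_1}_1\cdots\Phi^{w_q}_1$ with $w_1,\ldots,w_q\in\CV$. Telescope along these products, adding one factor at a time on the right. The left side becomes
\begin{equation}\label{eq: telescope}
\sum_{i=1}^r\{\phi_i(\Phi_1^{v_i}A)-\phi_i(A)\},
\end{equation}
where $v_i\in\CV$ and each $\phi_i$ is a constant times the composition of $\phi$ with an element of $G$. Nothing so far depends on $K$. On $\BR^K$ the $\phi_i$ are continuous. The flows preserve $\chi$, so the $\phi_i$ and the sum \eqref{eq: telescope} are bounded in absolute value by $C_2\chi$, for some $C_2$ independent of $K$.

Take a cube $[-M,M]^K$, $M>1$, containing $Q$ in its interior. It is invariant under the flows. Approximate $\phi_i$ uniformly on it by a Lipschitz function $\widetilde\phi_i$ and put
\[
\widetilde\psi_i(a)=\int_0^1\widetilde\phi_i(\Phi_t^{v_i}a)\,\d t .
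\]
This function is Lipschitz, and wherever it is differentiable $\nabla_{v_i}\widetilde\psi_i$ equals the continuous function $\widetilde\phi_i\circ\Phi^{v_i}_1-\widetilde\phi_i$. Extend it to a Lipschitz function on $\BR^K$, and let $\psi_i=\widetilde\psi_i*k_\sigma$, with $k_\sigma$ a smooth probability density supported in a ball of radius $\sigma$ about $0$. Then
\[
\nabla_{v_i}\psi_i(a)-(\nabla_{v_i}\widetilde\psi_i)*k_\sigma(a)
=\int\sum_j\{v_i(a_j)-v_i(b_j)\}\,\partial_j\widetilde\psi_i(b)\,k_\sigma(a-b)\,\d b,
\]
which is $O(\sigma)$. Hence, uniformly on $Q$, we can make $\psi_i$ as close as we wish to $\int_0^1\phi_i\circ\Phi^{v_i}_t\,\d t$, and $\sum_i\nabla_{v_i}\psi_i$ as close as we wish to \eqref{eq: telescope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: gap}]
Let $(w_1,w_2)$ be $(v_\alpha,v_\beta)$ in case \eqref{eq: tails}, and the two polynomial fields given before Lemma \ref{lem: delete} in case \eqref{eq: moments}. Their span is rich. Apply Lemma \ref{lem: div} with $Q=[0,1]^K$ and $\varepsilon=1/4$, and express each $v_i$ in the basis $w_1,w_2$. This gives smooth $\Psi_1,\Psi_2$, bounded on $Q$ by a constant $C_3$ independent of $K$, such that $\nabla_{w_1}\Psi_1+\nabla_{w_2}\Psi_2$ is at least $3/4$ at $\delta$-fine points of $Q$ and at least $-C_2-1/4$ on all of $Q$.

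By Lemma \ref{lem: delete},
\[
n\,\E_F\{\Psi_1(\widehat a)T_1+\Psi_2(\widehat a)T_2\}\to(\nabla_{w_1}\Psi_1+\nabla_{w_2}\Psi_2)(a(F))
\]
uniformly in $F$. In case \eqref{eq: tails} we also use here that $v_{k_n/N}\to v_\alpha$ and $v_{l_n/N}\to v_\beta$ uniformly. Choose $n_1<n_2<\cdots$ so that the error for dimension $K$ is at most $1/4$ when $n\geq n_K$. For $n_K\leq n<n_{K+1}$ use dimension $K$ and set $s_{n,i}=\Psi_i(\widehat a)/C_3$. For $n<n_1$ set $s_{n,i}=0$.

Property (i) follows, and $g_n(F)\geq c=1/(2C_3)$ whenever $n\geq n_1$ and $a(F)$ is $\delta$-fine. The length of the longest component of $[0,1]\setminus a(F)$ is continuous in $F$ for the uniform norm, and for continuous $F$ it decreases to zero as $K\to\infty$. Dini's theorem now gives (ii). Finally,
\[
\int g_n\,\d\Pi=n\sum_{i=1}^2\E\{s_{n,i}\,\E(T_i\mid X_{1:n})\}\leq n\sum_{i=1}^2\E\,|\E(T_i\mid X_{1:n})|,
\]
and \eqref{eq: gap} follows from (i), (ii) and Fatou's lemma.
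\end{proof}

\section{Multiscale extension}

We now compare entire predictive distributions for the rank, and we allow $F$ to have atoms. A {\sl rule} is a vector $q=(q_1,\ldots,q_n)$ of functions of $X_{1:n}$, with $q_k$ the probability quoted for $R\leq k$. Given $U_{1:n}$, that event has probability $U_{(k)}$, the $k$-th order statistic, which is $F(X_{(k)})$ when $F$ is continuous. Define the risk
\[
r_n(q,F)=\frac1n\sum_{k=1}^n\E_F(q_k-U_{(k)})^2 .
\]
Hill's rule $q_k=k/N$ has risk $1/(6N)$ for every $F$. We put
\[
d_n(q,F)=N-6N^2\,r_n(q,F).
\]
If $d=d_n(q,F)\geq0$ then $r_n(q,F)\leq1/\{6(N+d)\}$. So $q$ saves at least $d$ observations over Hill's rule, in the sense of \cite{Hodges70}. Under a prior $\Pi$, the average of $d_n(q,F)$ is maximized by $q_k=\P(R\leq k\mid X_{1:n})$, and the maximum is
\begin{equation}\label{eq: D}
D_n(\Pi)=\frac6n\sum_{k=1}^n\E\big\{N\,\P(R\leq k\mid X_{1:n})-k\big\}^2 .
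\end{equation}This is the mean square distance between the Bayesian and Hill predictions, counted in observations.

Let $H(F)=-\sum_xF\{x\}\log F\{x\}$ if $F$ is discrete, and $H(F)=\infty$ otherwise.

\begin{theorem}\label{th: entropy}
There are absolute constants $c,C>0$ and rules $q^{(n)}$, each giving positive probability to all $N$ ranks, such that $d_n(q^{(n)},F)\geq-C$ for all $n$ and $F$, and
\[
\liminf_{n\to\infty}d_n(q^{(n)},F)\geq c\,H(F)-C
\]
for every distribution $F$ on $\BR$. Consequently, every prior satisfies
\begin{equation}\label{eq: entropy}
\liminf_{n\to\infty}D_n(\Pi)\geq c\int H(F)\,\Pi(\d F)-C .
\end{equation}
\end{theorem}

Note that the constants involve neither the number of atoms, nor their positions, nor the size of the smallest one. In particular, $D_n(\Pi)$ can be bounded along a subsequence only if $F$ is discrete with finite expected entropy.

We place a copy of Lemma \ref{lem: div} in each dyadic interval of the probability scale. For $a\in[0,1]^K$, call the components of $[0,1]\setminus a$ {\sl cells}, and let $H(a)=-\sum w\log w$, summed over their lengths $w$. Put $m=\lceil\log_2K\rceil$ and let $\mathcal J$ be the set of dyadic intervals in $[0,1]$ of depth $0,\ldots,m$. For $J=[x,x+|J|]$ let $a^J=(a-x)/|J|$, coordinate by coordinate. Say that $J$ is {\sl active} if $\chi(a^J)=1$, and {\sl fine} if $a^J$ is $\delta$-fine, for a given $\delta\in(0,1)$. Fine intervals are active. Let $S(a)$ be the sum of the lengths of the active members of $\mathcal J$.

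\begin{lemma}\label{lem: count}
We have $S(a)\geq H(a)/\log2-1$. The lengths of the members of $\mathcal J$ which are active but not fine sum to at most $4/\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem: count}]
If $u$ lies in a cell of length $w$, every dyadic interval longer than $w$ with $u$ in its interior is active. Integrating over $u$,
\[
S(a)\geq\sum w\min\{\log_2(1/w),m+1\}
=\frac{H(a)}{\log 2}-\sum w\,\big\{\log_2(2^{-m-1}/w)\big\}_+ .
\]
The last sum has at most $K+1$ terms, each at most $2^{-m-1}$, so it is at most $1$.

If $J$ is active but not fine, it meets a cell of length $w>\delta|J|$ which has an endpoint in the interior of $J$. A given cell does this for at most two intervals of each depth. Their lengths are less than $w/\delta$, and so sum to at most $4w/\delta$. Now sum over the cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th: entropy}]
Fix $K$. Apply Lemma \ref{lem: div} to the smooth fields with compact support in $(0,1)$, taking $Q=[-2^m,2^m]^K$ and $\varepsilon=1/(m+1)$. The constants $C_4$ and $C_5$ below do not depend on $K$. For $J=[x,x+|J|]\in\mathcal J$, put
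\[
v_i^J(u)=|J|^2\,v_i\Big(\frac{u-x}{|J|}\Big),\qquad \psi_i^J(a)=\psi_i(a^J),
\]
and define
\[
\Delta(a)=\sum_{J,i}\nabla_{v_i^J}\psi_i^J(a),\qquad
\Gamma(a,u)=\sum_{J,i}\psi_i^J(a)\,(v_i^J)''(u).
\]
We have $\nabla_{v_i^J}\psi_i^J(a)=|J|\,(\nabla_{v_i}\psi_i)(a^J)$ and $\sum_J|J|=m+1$. So Lemmas \ref{lem: div} and \ref{lem: count} give
\begin{equation}\label{eq: Delta}
\Delta(a)\geq S(a)-C_4,\qquad C_4=1+4(1+C_2)/\delta .
\end{equation}

Each $v_i''$ is Lipschitz and integrates to zero. Hence, if $J'\subset J$ and their depths differ by $d$,
\[
\Big|\int(v_i^J)''(v_i^{J'})''\,\d u\Big|\leq {\rm const}\cdot 2^{-d}|J'| ,
\]
while intervals with disjoint interiors contribute nothing. For real coefficients $(y_J)$, use $2|y_Jy_{J'}|\leq y_J^2+y_{J'}^2$ and sum over $d$ to get $\int\{\sum_Jy_J(v_i^J)''\}^2\,\d u\leq{\rm const}\cdot\sum_Jy_J^2|J|$. There are $r$ values of $i$, and $|\psi_i^J(a)|\leq C_2\chi(a^J)+\varepsilon$. Therefore
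\begin{equation}\label{eq: Gamma}
\int_0^1\Gamma(a,u)^2\,\d u\leq C_5\{S(a)+1\}.
\end{equation}

With $\lambda=1/C_5$, consider the rule $q_k=(k+\lambda\Gamma_k)/N$, where
\[
\Gamma_k=\sum_{J,i}\psi_i^J(\widehat a)\,[v_i^J]_k,\qquad
[v]_k=N^2\left\{v\Big(\frac{k+1}N\Big)-2v\Big(\frac kN\Big)+v\Big(\frac{k-1}N\Big)\right\}.
\]
Expanding the square in its risk,
\[
d_n(q,F)=\frac6n\sum_{k=1}^n\E_F\big\{2\lambda\Gamma_k(NU_{(k)}-k)-\lambda^2\Gamma_k^2\big\}.
\]
Given $U_{1:n}$, the rank $R$ equals $j$ with probability $U_{(j)}-U_{(j-1)}$, where $U_{(0)}=0$ and $U_{(N)}=1$. Summation by parts then gives
\[
\sum_{k=1}^n[v]_k\,(NU_{(k)}-k)=N^2\,\E\{\tau_v(R)\mid U_{1:n}\}.
\]
So Lemma \ref{lem: delete} applies to the linear term, and the quadratic term is a Riemann sum up to a vanishing error. As $n\to\infty$, uniformly in $F$ and with $a=a(F)$,
\[
d_n(q,F)\to 12\lambda\,\Delta(a)-6\lambda^2\int_0^1\Gamma(a,u)^2\,\d u
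\;\geq\;6\lambda\{S(a)-2C_4-1\},
\]
by \eqref{eq: Delta} and \eqref{eq: Gamma}. Moreover, the $v_i^J$ are smooth and vanish near $0$ and $1$. Setting $\Gamma_0=\Gamma_N=0$, we thus have $\max_k|\Gamma_{k+1}-\Gamma_k|\to0$ uniformly in the data, and every rank receives probability $(1+o(1))/N$.

By Lemma \ref{lem: count}, there are absolute constants $c,C$ and integers $n_1<n_2<\cdots$ such that, for $n\geq n_K$, the rule of dimension $K$ has positive rank probabilities and satisfies $d_n(q,F)\geq cH(a(F))-C$ for all $F$. Let $q^{(n)}$ be this rule when $n_K\leq n<n_{K+1}$, and Hill's rule when $n<n_1$. Now $H(a(F))=\E\{-\log F(I_K)\}$, where $I_K$ is the interval cut out by $t_1,\ldots,t_K$ which contains $X_1$, and $F(I_K)$ is its mass. Since $I_K$ decreases to $\{X_1\}$, monotone convergence gives $H(a(F))\uparrow H(F)$. This proves the first assertion. Then \eqref{eq: entropy} follows from $D_n(\Pi)\geq\int d_n(q^{(n)},F)\,\Pi(\d F)$ and Fatou's lemma.
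\end{proof}

\section{Illustrations}

The first two examples show in what sense Theorems \ref{th: gap} and \ref{th: entropy} are sharp. The last two apply the theorems to other predictive schemes.

\subsection{Logistic location model}

Neither the gap in \eqref{eq: gap} nor its proof survives if the second moment is dropped from \eqref{eq: moments}.

\begin{proposition}\label{prop: logistic}
Let $F(x)=1/(1+e^{\theta-x})$ with the prior $\theta\sim N(0,\sigma^2)$. Then $N\,\E\,|\E(Y\mid X_{1:n})|\leq1/(2\sigma)$ for every $n$.
\end{proposition}

\begin{proof}
The log-likelihood has derivative $\ell'(\theta)=\sum_{i\leq n}(2U_i-1)$. Since $R=1+\sum_{i\leq n}\ind(U_i<U_N)$, we have $\E(Y\mid\theta,X_{1:n})=-\ell'(\theta)/(2N)$. The derivative of the log posterior density has posterior mean zero, so $\E\{\ell'(\theta)\mid X_{1:n}\}=\E(\theta\mid X_{1:n})/\sigma^2$. Finally $\E|\theta|\leq\sigma$.
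\end{proof}

\subsection{P\'olya tree model}

Let $\Pi_L$ be the prior on distributions on $\{1,\ldots,2^L\}$ in which the mass at each node of the binary tree of depth $L$ is divided between its two children in uniform proportions, independently over nodes. This is a finite P\'olya tree; see \cite{Mauldin92}.

\begin{proposition}\label{prop: tree}
We have $\int H\,\d\Pi_L=L/2$, and $D_n(\Pi_L)\leq L$ for every $n$.
\end{proposition}

\begin{proof}
Each level contributes $-2\int_0^1p\log p\,\d p=1/2$ to the expected entropy.

Condition on $\mathcal I$, consisting of $X_{1:n}$ and the order of $U_{1:n}$. The node at level $\ell$ which contains $X_1$ corresponds to a subinterval of $[0,1]$ containing $U_1$. Let $u_\ell$ be the relative position of $U_1$ in it, $m_\ell$ the number of observations in it, and $j_\ell$ the rank of $U_1$ among these. Let $p_\ell$ be the proportion of its mass given to the left child, so $b_\ell=\ind(u_\ell>p_\ell)$ records a step to the right. Put $\bar u_\ell=\E(u_\ell\mid\mathcal I)$ and $e_\ell=(m_\ell+1)\bar u_\ell-j_\ell$. The order within ties carries no information about the order statistics $U_{(k)}$, so by symmetry $D_n(\Pi_L)=6\,\E\, e_0^2$.

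At a leaf, $e_L=0$. Given $\mathcal I$, the proportion $p_\ell$ is independent of $u_{\ell+1}$, and has a beta distribution whose parameters are the two child counts plus one. After a step to the left $u_\ell=p_\ell u_{\ell+1}$, and after a step to the right $u_\ell=p_\ell+(1-p_\ell)u_{\ell+1}$. In both cases
\[
(m_\ell+2)\,\bar u_\ell=e_{\ell+1}+j_\ell+b_\ell ,
\]
that is, $e_\ell=e_{\ell+1}+b_\ell-\bar u_\ell$. Hence $e_0=\E\{\sum_{\ell<L}(b_\ell-u_\ell)\mid\mathcal I\}$. Under the prior, $u_\ell$ is uniform and is determined by $U_1,p_0,\ldots,p_{\ell-1}$, while $p_\ell$ is uniform and independent of these. So the $b_\ell-u_\ell$ are martingale differences with variance $1/6$, and $\E\,e_0^2\leq L/6$.
\end{proof}

It follows that the entropy in \eqref{eq: entropy} cannot be replaced by a superlinear function of it, and that $c\leq2$ there.

\subsection{Bayesian bootstrap}

Let $P_n$ be the predictive distribution function under a prior $\Pi$. Suppose $X_{(k)}=x$ is the $j$-th of $m$ observations equal to $x$, and put $t=j/(m+1)$. Then
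\[
\P(R\leq k\mid X_{1:n})=(1-t)P_n(x-)+tP_n(x).
\]
With $F_n$ in place of $P_n$ the right side is $(k-t)/n$, which is within $1/N$ of $k/N$. So $D_n(\Pi)\leq6\,\E(N\|P_n-F_n\|_\infty+1)^2$, and Theorem \ref{th: entropy} gives, with $C$ absolute,
\[
\int H\,\d\Pi\leq C\Big\{1+\liminf_{n\to\infty}n^2\,\E\|P_n-F_n\|_\infty^2\Big\}.
\]
A Dirichlet process with total mass $\theta$ has $n\|P_n-F_n\|_\infty\leq\theta$. Any other prior which follows the empirical distribution this closely has expected entropy at most $C(1+\theta^2)$.

\subsection{Multivariate and regression models}

In the copula models of \cite{Bissiri26}, each coordinate is predicted by Hill's model. Consider any prior on $\BR^d$ under which one margin is continuous, and apply Theorem \ref{th: gap} to that margin. By Jensen's inequality, conditioning on the other coordinates as well can only increase the left side of \eqref{eq: gap}. So the same gap separates these models from every such prior. In the same way, \eqref{eq: gap} holds for split conformal prediction with a fixed score function, under any prior for which the scores have a continuous distribution.

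\section{Discussion}

Hill's model can be approximated by Bayesian models over any bounded range of sample sizes, but no prior on continuous distributions stays within an arbitrarily small multiple of $1/n$ of it as data accumulate. In this sense the posterior of \cite{Bissiri26} is not a vague prior posterior. The difference shows in a single prediction interval, and its mean square size grows at least linearly with the entropy that the prior allows.

The effect is of second order and leaves the marginal validity of conformal prediction untouched. Our constants come from a Lipschitz map of the Hilbert ball and are very small, and we have not estimated the sample sizes $n_K$. The rules in Theorem \ref{th: entropy} are therefore tools of proof and not proposals for practice. The best constant in \eqref{eq: entropy}, which lies in $(0,2]$, remains to be found.

\end{document}
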